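# The Number of Slepian–Wolf Codes Needed to Make Up for Separate Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-length lossless coding of $m$ correlated general sources by separate encoders with positive rates $R_1,\dots,R_m$. Following Iriyama, we apply several codes to the same source output and count an error only when all of them fail. We ask how many codes are needed to attain the cooperation (sphere-packing) bound on the reliability function, with no increase of the rates.

Without side information, three codes suffice for every pair of sources whose rates are within a factor of two of each other, and two codes fail for a memoryless symmetric source. For $m\ge2$ equal rates, the least number that always suffices lies between $m+1$ and $m+O(m/\log m)$.

With arbitrary side information at the decoder, consider the worst source whose cooperation bound is at most $\rho$. It needs exactly $m+1$ codes if $0<\rho\le2\min_jR_j$. As $\rho\to\infty$, the number is asymptotic to $(\rho/(m\bar R))^{m/(m+1)}$, where $\bar R$ is the geometric mean of the rates.

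We also prove zero-error versions. The codes are not explicit.

## I. Introduction

We study the coding problem of Slepian and Wolf [2] for $m$ sources. A code with $m$ separate encoders and one decoder is called a $B_n$-code. The decoder may have side information.

Suppose that a group of encoders pool their rates, and that the remaining sources and the side information are shown both to this group and to the decoder. We call a code for this easier problem an $A_n$-code. Each group gives an upper bound on the reliability function of $B_n$-codes. We call the smallest of these the *cooperation bound*. For memoryless sources it is the familiar sphere-packing bound, which random binning attains in a range of rates next to the Slepian–Wolf boundary [3], [4]. In general, one $B_n$-code does not attain it.

Iriyama [1] proposed to measure such a gap by counting codes. One uses $k+1$ $B_n$-codes and asks that at least one of them decode correctly. The least $k$ for which they perform as well as the $A_n$-codes expresses the merit of the extra knowledge. For one encoder, he proved that $k=[n^s]$, $s>1$, suffices at every continuity point of the reliability function. He left other multi-terminal problems as a future subject.

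We treat $m$ separate encoders. The answer is governed by the rule of *one additional code per encoder*.

- For two encoders without side information, whose rates are within a factor of two, $k=2$ suffices for every general source (Theorem 1). No assumption is made on memory, on the size of the alphabets, or on finiteness of the exponent.
- For every $m\ge2$, the value $k=m-1$ fails for a memoryless source without side information (Theorem 2).
- With arbitrary side information, the worst-case value is exactly $k=m$ as long as the cooperation bound is at most twice the smallest rate. For large exponents we find its growth, including the leading constant (Theorem 3).
- For independent additive noises, $k=m$ suffices at all rates (Theorem 4).

If the rates may be raised by $\delta$, independent random codes reach any fixed exponent up to the cooperation bound with $k=O(1/\delta)$. This is the usual sampling argument (cf. [5]). Our bounds on $k$ hold at $\delta=0$.

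For one encoder, the choice of the decoders is the matching problem of cuckoo hashing [6]. For several encoders, tuples that share a source word have dependent hash values, and the standard analysis does not apply directly. We count collisions separately for each encoder, and combine this count with the Lovász local lemma.

Section II states the results on reliability functions. Section III gives zero-error results that involve no probability measure. Section IV contains the proofs, and Section V contains concluding remarks.

## II. Results for $A_n$-codes and $B_n$-codes

A general source is a sequence of random variables $(X_1^n,\dots,X_m^n,Y^n)$ with values in countable sets $\mathcal X_{1n}\times\dots\times\mathcal X_{mn}\times\mathcal Y_n$. No consistency in $n$ is assumed. The variable $Y^n$ is the side information. Logarithms are natural unless a base is shown, and $h$ is the binary entropy function.

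A $B_n$-code $c=(f_1,\dots,f_m,g)$ consists of encoders $f_j:\mathcal X_{jn}\to\{1,\dots,\|c\|_j\}$ and a decoder $g$. Its set of correctly decoded tuples is
$$
T_n(c)=\{(x_1,\dots,x_m,y):\ g(f_1(x_1),\dots,f_m(x_m),y)=(x_1,\dots,x_m)\}.
$$
For $k+1$ codes we put
$$
\varepsilon_n(c_0,\dots,c_k)=P\big(T_n(c_0)^c\cap\dots\cap T_n(c_k)^c\big).
$$
The $j$-th encoder of $c_i$ is written $f_{ij}$. Throughout, $\mathbf R=(R_1,\dots,R_m)$ has positive entries, and
$$
R_{\min}=\min_jR_j,\qquad \bar R=(R_1\cdots R_m)^{1/m}.
$$

**Definition 1.** The reliability function $\rho_B(\mathbf R;k)$ is the supremum of
$$
\liminf_{n\to\infty}\frac1n\log\frac1{\varepsilon_n(c_{0n},\dots,c_{kn})}
$$
over sequences of $B_n$-codes with $\limsup_n\frac1n\log\|c_{in}\|_j\le R_j$ for all $i$ and $j$.

Let $S\subseteq\{1,\dots,m\}$ be nonempty. In an $A_n$-code for $S$, one encoder sees all the sources and $Y^n$. The decoder sees the message, $Y^n$ and $(X_j^n)_{j\notin S}$, and must recover $(X_j^n)_{j\in S}$.

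**Definition 2.** Let $\rho_S(R)$ be the reliability function of one $A_n$-code for $S$ at rate $R$, defined as in Definition 1. The cooperation bound is
$$
\rho_A(\mathbf R)=\min_{S\ne\emptyset}\rho_S\Big(\sum_{j\in S}R_j\Big).
$$

For $m=1$ these are the quantities of [1]. We always have $\rho_B(\mathbf R;k)\le\rho_A(\mathbf R)$ (Lemma 4). The problem is to find the least $k$ for which
$$
\rho_B(\mathbf R;k)=\rho_A(\mathbf R). \tag{2.1}
$$

### A. Side information of bounded rate

Put $\phi(d)=\max\{2d,\ d\log d\}$.

**Theorem 1.** Suppose that $|\mathcal Y_n|\le e^{nR_0}$ for all $n$. Let $d$ be a positive integer with
$$
\phi(d)\ \ge\ \frac{R_0+R_1+\dots+R_m-R_{\min}}{R_{\min}} .
$$
Then (2.1) holds for $k=m+d-1$.

The case $R_0=0$ is the original Slepian–Wolf problem. There the number of codes in Theorem 1 depends only on the ratios of the rates.

**Theorem 2.** For every $m\ge2$ there are a stationary memoryless source without side information and a rate $R>0$ such that, for $\mathbf R=(R,\dots,R)$,
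$$
\rho_B(\mathbf R;m-1)<\rho_A(\mathbf R).
$$
The source has a finite alphabet and strictly positive probabilities. For $m=2$ it is a $q$-ary symmetric source.

The two theorems give the following.

**Corollary 1.** Suppose that there is no side information.

(a) The least number of codes that attains $\rho_A$ for all pairs of general sources and all rates with $1/2\le R_1/R_2\le2$ is three.

(b) For $m\ge2$, let $K_m$ be the least number of codes that attains $\rho_A$ for all $m$-tuples of general sources and all equal rates. Then $K_2=3$, $K_3=4$, and
$$
m+1\le K_m\le m+O(m/\log m).
$$

### B. Arbitrary side information

When $\mathcal Y_n$ is unrestricted, the number of codes depends on the exponent to be attained.

**Definition 3.** For $0<\rho<\infty$, let $k^*(\mathbf R,\rho)$ be the least $k$ such that (2.1) holds for every general source with $\rho_A(\mathbf R)\le\rho$.

**Theorem 3.**

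(a) If $0<\rho\le2R_{\min}$, then $k^*(\mathbf R,\rho)=m$. If $\rho>2R_{\min}$, then $m<k^*(\mathbf R,\rho)<\infty$.

(b) For fixed $m$ and $\mathbf R$, as $\rho\to\infty$,
$$
k^*(\mathbf R,\rho)=(1+o(1))\left(\frac{\rho}{m\bar R}\right)^{m/(m+1)} .
$$

**Remark 1.** For $m=1$, the square-root order in (b) corresponds to Yeo's upper and lower bounds on the number of hash functions in cuckoo hashing [8]. For $m\ge2$ the order is larger, because collisions at different encoders multiply.

For additive sources, $m$ additional codes are enough however large the exponent is.

**Theorem 4.** Let $G$ be a finite abelian group. Let $Y^n=(Y_1^n,\dots,Y_m^n)$ and $X_j^n=Y_j^n+Z_j^n$ in $G^n$, where $Y^n,Z_1^n,\dots,Z_m^n$ are independent and otherwise arbitrary. Then (2.1) holds for $k=m$ at all rates. For some such source and rates it fails for $k=m-1$.

**Remark 2.** Take $m=1$ and the doubly symmetric binary source. Finding the reliability function of one code amounts to the corresponding problem for the binary symmetric channel (cf. [9]). Theorem 4 determines the reliability function of two codes at every rate.

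## III. Results for sets of tuples without a probability measure

In this section we drop $n$. Let $T\subseteq\mathcal X_1\times\dots\times\mathcal X_m\times\mathcal Y$. The entries $x_1,\dots,x_m$ of a tuple $(x_1,\dots,x_m,y)$ are called its *words*. We regard the sets $\mathcal X_j$ as disjoint. An *$S$-section* of $T$ is a subset obtained by fixing $y$ and the words $x_j$, $j\notin S$.

**Definition 4.** Let $M_1,\dots,M_m\ge2$ be real numbers. The set $T$ is *$(M_1,\dots,M_m)$-admissible* if, for every nonempty $S$, each $S$-section has at most $\prod_{j\in S}M_j$ elements.

These are the Slepian–Wolf inequalities in counting form. They are necessary for one code of sizes $M_j$ to decode all of $T$. The next theorem shows that they are nearly sufficient for a few codes. Given $m$ and $k$, put
$$
\lambda(Z)=2^{3m+5}\,m\,(k+1)\big(\lceil\log_2Z\rceil+m\big)^m .
$$

**Theorem 5.** Let $T$ be finite and $(M_1,\dots,M_m)$-admissible, and put $M=\min_jM_j$. Suppose that every word occurs in at most $\Delta$ tuples of $T$, where $\Delta\ge2$. Let $d\ge1$ and $k\ge0$ be integers.

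(a) If $\Delta\le M^{2d}$, there are codes $c_0,\dots,c_k$ with $\|c_i\|_j=\lceil\lambda(\Delta)M_j\rceil$ such that each tuple of $T$ is decoded incorrectly by at most $m+d-1$ of them.

(b) If $\Delta\le M^{d\log d}$ and $k=m+d-1$, there are codes $c_0,\dots,c_k$ of these sizes such that each tuple of $T$ is decoded correctly by at least one of them.

For example, let $T$ be the edge set of a bipartite graph with at most $M^2$ edges and all degrees at most $M$. Then three codes, with $O(M\log^2M)$ messages per encoder, decode every edge.

The number of wrong codes in (a) does not depend on $k$. For Hamming distance this number is the best possible.

**Theorem 6.** Fix $0<p<1/2$ and $k\ge m-1$. Let $T$ consist of the tuples $(x_1,\dots,x_m,(y_1,\dots,y_m))$ of binary strings of length $n$ in which each $x_j$ is within Hamming distance $pn$ of $y_j$. Let $V_n$ be the size of a ball of radius $pn$. For all large $n$ the following hold.

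(a) There are $k+1$ codes with $\|c_i\|_j\le2^8(k+1)(n+1)V_n$ such that each tuple of $T$ is decoded incorrectly by at most $m$ of them.

(b) For any $k+1$ codes with $\|c_i\|_j\le e^{n(h(p)+\gamma)}$, some tuple of $T$ is decoded incorrectly by at least $m$ of them. Here $\gamma>0$ depends only on $p$ and $m$.

**Remark 3.** Theorem 6 has an operational meaning. Let the terminals share a uniformly random index $i\in\{0,\dots,k\}$, independent of the tuple, and use the code $c_i$. At the rates $h(p)$, the smallest possible worst-case error probability is then exactly $m/(k+1)$. Thus a number of random bits independent of $n$ suffices.

The randomized schemes for combinatorial Slepian–Wolf problems in [10], [11] use a number of random bits that grows with $n$. Unlike ours, their encoders run in polynomial time.

**Remark 4.** For $m=1$, Theorem 6 shows that $B_n$-codes are not subadditive in the sense of [1], which was left undecided there. Two codes of rate $h(p)$ cover $T$, and one code of that rate does not.

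## IV. Proofs

We repeatedly use one observation. For fixed $y$ and finite nonempty sets $U_j\subseteq\mathcal X_j$, the fraction of $U_1\times\dots\times U_m\times\{y\}$ that $c_i$ decodes correctly is at most
$$
\prod_{j=1}^m\frac{|f_{ij}(U_j)|}{|U_j|}. \tag{4.1}
$$

### A. Proofs of results for sets of tuples

Fix an $(M_1,\dots,M_m)$-admissible set $T$, which may be infinite, and a number $Z\ge2$. Put $L=\lceil\log_2Z\rceil+m$ and $\lambda=\lambda(Z)$. Choose all values $f_{ij}(x)$ independently and uniformly from $\{1,\dots,\lceil\lambda M_j\rceil\}$. For $t=(x_1,\dots,x_m,y)$ put
$$
F_i(t)=(f_{i1}(x_1),\dots,f_{im}(x_m),y).
$$

Two tuples of $T$ are *adjacent* if some $F_i$ takes the same value on them. A *cluster* is a nonempty subset of $T$ that induces a connected graph, and a *component* is a maximal cluster. All tuples of a cluster have the same $y$, so clusters are finite. The *box* of a cluster is $\mathbf U=(U_1,\dots,U_m,y)$, where $U_j$ is the set of its $j$-th words. Put
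$$
\sigma(\mathbf U)=\sum_j(|U_j|-1).
$$

The *excess* of a finite nonempty set $U\subseteq\mathcal X_j$ is
$$
e_j(U)=\sum_{i=0}^k\big(|U|-|f_{ij}(U)|\big)-(|U|-1).
$$
A singleton has excess zero. Adding a new word $x$ to $U$ changes the excess by $\nu(x,U)-1$, where
$$
\nu(x,U)=|\{i:\ f_{ij}(x)\in f_{ij}(U)\}| .
$$

Let $\mathbf U$ be the box of a cluster. By connectedness, $U_j$ can be built from any nonempty subset by adding one word at a time, with $\nu\ge1$ at each step. Hence
$$
e_j(U_j)\ge0,\qquad e_j(U)\le e_j(U_j)\quad\text{for }\emptyset\ne U\subseteq U_j. \tag{4.2}
$$
We call the cluster *heavy* if
$$
2^{\sigma(\mathbf U)}\prod_jM_j^{e_j(U_j)}\ge Z .
$$
Let $E(t,\mathbf U)$ be the event that $\mathbf U$ is the box of a heavy cluster containing $t$.

The notion of excess is used for cuckoo hashing with a stash [7]. Exposing keys through their fresh coordinates, as we do next, is a technique from tabulation hashing [12].

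**Lemma 1.** Let $t\in T$. If the component of $t$ is heavy, then $E(t,\mathbf U)$ occurs for some $\mathbf U$ with $\sigma(\mathbf U)\le L$. Moreover,
$$
\sum_{\mathbf U:\ \sigma(\mathbf U)\le L}2^{\sigma(\mathbf U)+m}\Pr E(t,\mathbf U)\le\frac1{4Z}. \tag{4.3}
$$

*Proof:* Grow a cluster from $\{t\}$, one adjacent tuple at a time, and stop when it first becomes heavy. The singleton is not heavy. Before the last step, (4.2) gives $2^\sigma<Z$, and one step increases $\sigma$ by at most $m$. This proves the first claim.

Call $t_0,\dots,t_s\in T$ a *chain of length $s$* if $t_0=t$, all the tuples have the same $y$, and each $t_r$ with $r\ge1$ has a word that occurs in no earlier tuple. To each such new word $x\in\mathcal X_j$ attach the factor
$$
\mathbf 1\{\nu\ge1\}\,M_j^{\nu-1},
$$
where $\nu=\nu(x,U)$ and $U$ is the set of $j$-th words of the earlier tuples. The *score* of the chain is the product of all these factors.

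Consider step $r\le L$, and condition on the encoder values of all earlier words. The factors of the new words of $t_r$ are then independent. Since $|U|\le r$, the factor of a new $j$-th word has mean at most
$$
\sum_{a\ge1}\binom{k+1}a\Big(\frac r{\lambda M_j}\Big)^aM_j^{a-1}
=\frac{(1+r/\lambda)^{k+1}-1}{M_j}\le\frac{2(k+1)r}{\lambda M_j}.
$$
Here we used $e^u-1\le2u$ for $0\le u\le1$.

By admissibility, at most $r^{m-|S|}\prod_{j\in S}M_j$ choices of $t_r$ have their new words exactly in the positions $S$. Therefore step $r$ multiplies the expected total score by at most
$$
\sum_{S\ne\emptyset}r^{m-|S|}\Big(\frac{2(k+1)r}\lambda\Big)^{|S|}
=r^m\Big[\Big(1+\frac{2(k+1)}\lambda\Big)^m-1\Big]
\le\frac{4m(k+1)L^m}\lambda=2^{-3m-3}.
$$
So the chains of length $s\le L$ have expected total score at most $2^{-(3m+3)s}$.

Suppose that $E(t,\mathbf U)$ occurs. List the corresponding cluster, starting from $t$, so that each tuple is adjacent to an earlier one. Delete the tuples that bring no new word. We obtain a chain whose words are those of $\mathbf U$, and in which every new word has $\nu\ge1$. Its length satisfies $1\le s\le\sigma(\mathbf U)\le ms$, and its score is
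$$
\prod_jM_j^{e_j(U_j)}\ge Z\,2^{-\sigma(\mathbf U)} .
$$
Different boxes give different chains. Hence the left side of (4.3) is at most
$$
\frac{2^m}Z\sum_{s\ge1}4^{ms}\,2^{-(3m+3)s}\le\frac1{4Z}. \qquad\Box
$$

We now construct decoders. A *selection* in a component $C$ is a family of subsets $C_0,\dots,C_k\subseteq C$ such that $F_i$ is injective on $C_i$. Tuples in different components have different values of $F_i$. Thus, given a selection in each component, there are decoders for which $c_i$ is correct on all the sets $C_i$.

For one encoder, part (a) of the next lemma is an orientation problem for a hypergraph (cf. [13]).

**Lemma 2.** Let $C$ be a component with box $\mathbf U$, and put $e_j=e_j(U_j)$.

(a) There is a selection in which every tuple of $C$ lies outside at most $m+\sum_j\lfloor e_j/2\rfloor$ of the sets $C_i$.

(b) If $k=m+d-1$ with $d\ge1$, and $\prod_j(1+e_j/d)\le d$, there is a selection that covers $C$.

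*Proof:* (a) Fix $j$ and put $b=1+\lfloor e_j/2\rfloor$, so that $e_j\le2b-1$. For $U\subseteq U_j$ with $|U|\ge2$, (4.2) gives
$$
\sum_i\big(|U|-|f_{ij}(U)|\big)\le|U|+2b-2\le b|U| .
$$
For a singleton the left side is zero. Hence the words of any $U\subseteq U_j$ have at least $(k+1-b)|U|$ distinct pairs $(i,f_{ij}(x))$.

If $b\le k$, apply Hall's marriage theorem to $k+1-b$ copies of each word. Each word receives all but $b$ of its pairs, and no pair is given to two words. If $b>k$, give out no pairs.

Do this for every $j$. Let $C_i$ consist of the tuples all of whose words received their pair with index $i$. This selection has the required property.

(b) Order $U_j$ so that every word after the first collides with an earlier word under some $f_{ij}$. Let each such word *drop* one index $i$ at which this happens. Let $a_{ij}$ be the number of words of $U_j$ that collide with an earlier word under $f_{ij}$ and have not dropped $i$. Then $\sum_ia_{ij}=e_j$. Each value of $f_{ij}$ is taken by at most $1+a_{ij}$ words of $U_j$ that have not dropped $i$.

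There are $m+d$ indices. So for each $t\in C$ we can choose a set $J(t)$ of $d$ indices dropped by none of its words. For $i\in J(t)$, let $t$ send the weight $\prod_j(1+a_{ij})^{-1}$ to the pair $(i,F_i(t))$. Each pair receives total weight at most one.

The function $\prod_j(1+a_j)^{-1}$ is jointly convex and is decreasing in each $a_j\ge0$. Hence each tuple sends total weight at least
$$
d\prod_j(1+e_j/d)^{-1}\ge1 .
$$
Thus Hall's condition holds, and the tuples can be matched to distinct pairs $(i,F_i(t))$. Let $C_i$ be the set of tuples matched to a pair with index $i$. $\Box$

**Lemma 3.** Consider finitely many events $E$, each determined by a nonempty finite set $v(E)$ of variables from an independent family. Suppose that for every variable $x$,
$$
\sum_{E:\ x\in v(E)}2^{|v(E)|}\Pr E\le\frac12 .
$$
Then with positive probability none of the events occurs.

*Proof:* Put $z_E=2^{|v(E)|}\Pr E$. The product of $1-z_{E'}$ over the events $E'$ that share a variable with $E$ is at least $2^{-|v(E)|}$. Hence $\Pr E\le z_E\prod_{E'}(1-z_{E'})$. This is the hypothesis of the general Lovász local lemma [14, Lemma 5.1.1]. $\Box$

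*Proof of Theorem 5:* Take $Z=\Delta$. Regard $(f_{0j}(x),\dots,f_{kj}(x))$ as one variable for each word $x\in\mathcal X_j$.

For $\sigma(\mathbf U)\le L$, let $E(\mathbf U)$ be the event that $\mathbf U$ is the box of a heavy cluster. It is determined by the $\sigma(\mathbf U)+m$ words of $\mathbf U$. If $x$ is one of these words, then $E(\mathbf U)$ implies $E(t,\mathbf U)$ for one of the at most $\Delta$ tuples $t$ containing $x$. By (4.3), the sum in Lemma 3 is at most $\Delta/(4Z)=1/4$.

By Lemmas 1 and 3, we can therefore fix encoders for which no component is heavy. Every component then satisfies $M^{\sum_je_j}<\Delta$.

In case (a) this gives $\sum_je_j\le2d-1$. Hence $\sum_j\lfloor e_j/2\rfloor\le d-1$, and Lemma 2(a) applies.

In case (b) it gives $\prod_j(1+e_j/d)\le\exp(\sum_je_j/d)\le d$, and Lemma 2(b) applies. $\Box$

*Proof of Theorem 6:* (a) Apply Theorem 5(a) with one encoder to the pairs $(x,y)$ at distance at most $pn$. Take $M=\Delta=V_n$ and $d=1$. We obtain $k+1$ codes of the stated size, of which at most one fails on any such pair. Let $c_i$ use the $i$-th of them for each of the $m$ sources.

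(b) We use a theorem of Blinovsky [15] (see also [16]). For $0<p<1/2$ and every $m$ there is $\gamma>0$ with the following property. For all large $n$, any set of at least $2^ne^{-n(h(p)+\gamma)}$ binary strings has $m+1$ elements in some ball of radius $pn$.

Apply this to a largest bin of $f_{j-1,j}$, for $j=1,\dots,m$. We obtain a string $y_j$ and a set $U_j$ of $m+1$ words within distance $pn$ of $y_j$, on which $f_{j-1,j}$ is constant. By (4.1), each of $c_0,\dots,c_{m-1}$ decodes at most a fraction $1/(m+1)$ of $\prod_jU_j\times\{y\}\subseteq T$. So some tuple is missed by all $m$ of them. $\Box$

### B. Proofs of results for $A_n$-codes and $B_n$-codes

**Lemma 4.** For every $k$ we have $\rho_B(\mathbf R;k)\le\rho_A(\mathbf R)$.

Moreover, let $r<\rho_A(\mathbf R)$. There are real numbers $n'\ge n$ with $n'=n+o(n)$, and sets $T_n$ that are admissible for $M_j=e^{n'R_j}$, such that $P(T_n^c)\le e^{-nr}$ for all large $n$.

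*Proof:* An $A_n$-code for $S$ of size $N$ can be correct on a given set if and only if all $S$-sections of the set have at most $N$ elements. The $S$-sections of $\bigcup_iT_n(c_i)$ have at most $\sum_i\prod_{j\in S}\|c_i\|_j$ elements. This proves the inequality.

For each $S$, choose $A_n$-codes of rate at most $\sum_{j\in S}R_j$ and exponent greater than $r$. Let $N_{S,n}$ be their sizes. Let $T_n$ be the intersection of their correct sets, and let $n'$ be the largest of $n$ and the numbers $\log N_{S,n}/\sum_{j\in S}R_j$. $\Box$

*Proof of Theorem 1:* Let $r<\rho_A(\mathbf R)$, and take $T_n$ from Lemma 4. It is finite because $\mathcal Y_n$ is finite. Put $M=e^{n'R_{\min}}$. By admissibility, the number of tuples containing a given $j$-th word is at most
$$
e^{nR_0}\prod_{l\ne j}M_l\le M^{\phi(d)} .
$$
Apply Theorem 5 with $\Delta=M^{\phi(d)}$ and $k=m+d-1$. The $k+1$ codes cover $T_n$. Since $\lambda(\Delta)=O(n^m)$, their rates are $\mathbf R$. Hence $\rho_B(\mathbf R;k)\ge r$. $\Box$

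*Proof of Theorem 4:* Let $r<\rho_A(\mathbf R)$, and take $M_j$ from Lemma 4. Let $\Lambda_j$ consist of the $\lfloor M_j\rfloor$ most probable values of $Z_j^n$, or of all its values if there are fewer. Given $Y^n$ and the other sources, $X_j^n$ is distributed as a translate of $Z_j^n$. Therefore
$$
P(Z_j^n\notin\Lambda_j)\le P(T_n^c)\le e^{-nr}.
$$

Apply Theorem 5(a) with one encoder to $\{(y+z,y):y\in G^n,\ z\in\Lambda_j\}$, with $\Delta=M_j$ and $d=1$. We obtain $m+1$ codes of rate $R_j$, of which at most one fails on any pair in this set. Let $c_i$ use the $i$-th of these codes for every $j$. Then $\varepsilon_n(c_0,\dots,c_m)\le me^{-nr}$, which proves (2.1).

For the last claim, take the uniform distribution on the set $T$ of Theorem 6, with $R_j=h(p)$. Then $\rho_A(\mathbf R)=\infty$. By Theorem 6(b), any $m$ codes of these rates have error probability at least $4^{-mn}$ for large $n$. $\Box$

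The lower bounds in Theorem 3 come from the next lemma.

**Lemma 5.** Let $I_1,\dots,I_m$ be nonempty subsets of $\{0,\dots,k\}$, and let $l_1,\dots,l_m\ge0$ be integers with
$$
\theta:=\sum_{i=0}^k\ \prod_{j:\ i\in I_j}\frac1{l_j+1}<1 .
$$
If $\rho>\sum_jl_j(|I_j|-1)R_j$, then $k^*(\mathbf R,\rho)>k$.

*Proof:* Fix $0<\gamma<R_{\min}$ and let $n$ be large. Let each $\mathcal X_{jn}$ have $Q=\lceil e^{n^2}\rceil$ elements, and put $N_j=\lceil e^{n(R_j-\gamma)}\rceil$. Define two distributions.

- Under $\mu_n$, independently for each $j$, the set $Y_j$ is a uniformly random $N_j$-subset of $\mathcal X_{jn}$, and $X_j$ is uniform on $Y_j$. The side information is $(Y_1,\dots,Y_m)$.
- Under $\mu_n'$, the $X_j$ are independent and uniform, and the side information is constant.

Our source is $(1-e^{-n\rho})\mu_n+e^{-n\rho}\mu_n'$. The support of $\mu_n$ is $(N_1,\dots,N_m)$-admissible. Under $\mu'_n$, any $A_n$-code of finite rate fails with probability tending to one. Hence $\rho_A(\mathbf R)=\rho$.

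Take $k+1$ codes of rates $\mathbf R$, and work under $\mu_n$. The map $\pi_j=(f_{ij})_{i\in I_j}$ has at most $W_j=e^{n|I_j|(R_j+\gamma)}$ values. Put
$$
U_j=\{x\in Y_j:\ \pi_j(x)=\pi_j(X_j)\}.
$$
Given the side information and all the $U_j$, the source output is uniform on $\prod_jU_j$. If $|U_j|>l_j$ for all $j$, then by (4.1) the conditional error probability is at least $1-\theta$.

The events $|U_j|>l_j$ are independent, and they are certain when $l_j=0$. Let $l_j\ge1$. With probability at least $1/2$, the class of $X_j$ under $\pi_j$ has at least $Q/(2W_j)$ elements. Given such an $X_j$, draw the other elements of $Y_j$ one at a time. Whatever happened earlier, each draw falls in this class with probability at least
$$
\frac1{2W_j}-\frac{N_j}Q\ge\frac1{4W_j}.
$$
Form $l_j$ batches of $b_j=\lfloor(N_j-1)/l_j\rfloor\le W_j$ draws. Given the earlier batches, each batch meets the class with probability at least $b_j/(8W_j)$. Thus
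$$
\mu_n(|U_j|>l_j)\ge\frac12\Big(\frac{b_j}{8W_j}\Big)^{l_j}.
$$
It follows that
$$
\rho_B(\mathbf R;k)\le\sum_jl_j\big(|I_j|(R_j+\gamma)-R_j+\gamma\big).
$$
This is less than $\rho$ when $\gamma$ is small. Since $\rho_B$ is nondecreasing in $k$, the lemma follows. $\Box$

*Proof of Theorem 3:* We begin with the upper bounds on $k^*$. Let $r<\rho_A(\mathbf R)$ and $\beta>0$. Take $T_n$ from Lemma 4, and choose the encoders at random with $Z=e^{n\beta}$. Since $\lambda(Z)=O(n^m)$, the rates are $\mathbf R$.

By Lemma 1, each tuple lies in a heavy component with probability at most $e^{-n\beta}$. Fix encoders for which the heavy components have total source probability at most $e^{-n\beta}$. Every other component satisfies
$$
\sum_je_jR_j<\beta. \tag{4.4}
$$
If (4.4) guarantees a selection that covers the component, we conclude that $\rho_B(\mathbf R;k)\ge\min\{\rho_A(\mathbf R),\beta\}$.

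For $k=m$, take $\beta=2R_{\min}$. Then (4.4) gives $e_j\le1$ for all $j$, and Lemma 2(a) gives a covering selection. So $k^*(\mathbf R,\rho)\le m$ for $\rho\le2R_{\min}$.

For $k=m+d-1$ with $d$ large, take
$$
\beta=d\Big(m\bar Rd^{1/m}-\sum_jR_j\Big).
$$
By the arithmetic–geometric mean inequality and (4.4),
$$
m\bar R\prod_j(1+e_j/d)^{1/m}\le\sum_jR_j(1+e_j/d)<m\bar Rd^{1/m}.
$$
So Lemma 2(b) applies. Since $\beta=(1+o(1))m\bar Rk^{1+1/m}$, this shows that $k^*$ is finite and gives the upper bound in (b).

For the lower bounds, we use Lemma 5 three times.

1. Let $k=m-1$, $I_j=\{j-1\}$ and $l_j=m$. Then $\theta=m/(m+1)$. Hence $k^*\ge m$ for every $\rho>0$.

2. Let $k=m$, and number the encoders so that $R_1=R_{\min}$. Take $I_1=\{0,1\}$ and $l_1=2$. For $j\ge2$ take $I_j=\{j\}$ and $l_j=3m$. Then $\theta=\frac23+\frac{m-1}{3m+1}<1$. Hence $k^*>m$ for $\rho>2R_{\min}$.

3. For any $k$, take $I_j=\{0,\dots,k\}$ and $l_j=\lfloor\bar R(k+1)^{1/m}/R_j\rfloor$. Then $\prod_j(l_j+1)>k+1$, so $\theta<1$. Hence $k^*>k$ for $\rho>m\bar R\,k(k+1)^{1/m}$. This gives the lower bound in (b). $\Box$

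In Theorem 2 there is no side information with which to place a product set among the probable tuples. We find such a set by the following form of the spread lemma of Alweiss, Lovett, Wu and Zhang [17].

**Lemma 6** (cf. [17], [18]). Let $(H_a)_{a\in\mathcal G}$ be a finite nonempty family of subsets of a finite set $\Omega$, each of size at most $\ell$. Suppose that every $F\subseteq\Omega$ is contained in at most $\kappa^{-|F|}|\mathcal G|$ members of the family. Let $u\ge1$ be an integer, and let $W$ contain each point of $\Omega$ independently with a probability $w$, where $16u/\kappa\le w<1$. Then, with probability at least $1-u\,2^{-\ell/2^u}$, some $a$ satisfies $|H_a\setminus W|\le\ell/2^u$.

A proof is included in the appendix.

*Proof of Theorem 2:* For an integer $q$ put
$$
\kappa=\frac{q^{1/(m+1)}}{4(m+1)},\qquad u=\Big\lfloor\frac\kappa{16m}\Big\rfloor,\qquad\eta=m(m+1)2^{-u}.
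$$
As $q\to\infty$, the number $\eta$ decreases faster than any power of $1/q$. Fix $q>m$ so large that $u\ge1$, $\eta\le1/4$ and $h(2\eta)\le1/(4q)$. Put
$$
R=\log q-\frac1{4mq}.
$$

Call an element of $\{1,\dots,q\}^m$ *good* if its entries are distinct, and *bad* otherwise. The source letter is uniform on the good elements with probability $1-\epsilon$, and uniform on the bad elements with probability $\epsilon$, where $0<\epsilon<1/2$.

We first bound $\rho_A$ from below. Let $T_n$ be the set of tuples with at most $2\eta n$ bad positions. Given the entries outside $S$, a good position can be completed in at most $q^{|S|}(1-1/q)$ ways. There are at most $e^{nh(2\eta)}$ choices for the set of bad positions, and at least $n/2$ positions are good. Thus the size of each $S$-section of $T_n$ is at most
$$
q^{n|S|}e^{nh(2\eta)-n/(2q)}\le e^{n|S|R}.
$$
Since $P(T_n^c)\le2^n\epsilon^{2\eta n}$, we obtain
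$$
\rho_A(\mathbf R)\ge2\eta\log\frac1\epsilon-\log2. \tag{4.5}
$$

Now take codes $c_0,\dots,c_{m-1}$ of rates $\mathbf R$, and let $n$ be large. The encoder $f_{j-1,j}$ has $o(q^n)$ bins. So there is a family $\mathcal G_j$ of at least $q^n/(2(m+1))$ disjoint groups of $m+1$ words, each group lying in one bin. To a group $U$ associate the set
$$
H_U=\{(s,x(s)):\ x\in U,\ 1\le s\le n\}\subseteq\Omega:=\{1,\dots,n\}\times\{1,\dots,q\},
$$
where $x(s)$ is the $s$-th symbol of $x$. Its size is at most $\ell=(m+1)n$.

If $\emptyset\ne F\subseteq H_U$, then one word of $U$ accounts for at least $|F|/(m+1)$ points of $F$. At most $2^{|F|}q^{n-|F|/(m+1)}$ words have this property. Hence the fraction of groups with $F\subseteq H_U$ is at most
$$
2(m+1)\,2^{|F|}q^{-|F|/(m+1)}\le\kappa^{-|F|}.
$$

Colour the points of $\Omega$ independently and uniformly with the colours $1,\dots,m$. Apply Lemma 6 to $\mathcal G_j$ and the points of colour $j$, with $w=1/m$. The failure probabilities tend to zero as $n\to\infty$. So there are a colouring and groups $U_j\in\mathcal G_j$ such that, for every $j$, all but $\ell/2^u$ points of $H_{U_j}$ have colour $j$.

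Let $(x_1,\dots,x_m)\in\prod_jU_j$. If $(s,x_j(s))$ has colour $j$ for every $j$, then position $s$ is good. So the tuple has at most $m\ell/2^u=\eta n$ bad positions, and its probability is at least $\epsilon^{\eta n}(2q^m)^{-n}$.

By (4.1), each of the $m$ codes decodes at most a fraction $1/(m+1)$ of $\prod_jU_j$. Thus one of these tuples is missed by all the codes, and
$$
\rho_B(\mathbf R;m-1)\le\eta\log\frac1\epsilon+\log(2q^m).
$$
For small $\epsilon$ this is less than the right side of (4.5). $\Box$

## V. Concluding remarks

We have expressed the cost of separate encoding as a number of codes, in the manner of [1]. In the worst case at least $m$ additional codes are needed, because each encoder can spoil one code on a common product set.

This number is also sufficient in the following cases:

- two encoders without side information whose rates are within a factor of two;
- three encoders without side information and with equal rates;
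- all sources whose cooperation bound is at most $2R_{\min}$;
- independent additive noises, at all rates.

In these cases the encoders can be chosen so that, outside a set of sufficiently small probability, each of them spoils at most one code.

Several questions remain. We do not know the exact value of $K_m$ for $m\ge4$. The source in Theorem 2 has a large alphabet, and we do not know whether a binary symmetric pair can require three codes. We also do not know whether the factor $\lambda$ in Theorem 5 can be made independent of $\Delta$, or whether the codes can be made explicit and efficiently decodable.

## Appendix: Proof of Lemma 6

We use the minimum fragment argument of Park and Pham [18]. Put $p=16/\kappa$ and $\ell_r=\ell/2^r$. We may assume that $W\supseteq W_1\cup\dots\cup W_u$, where the $W_r$ are independent and contain each point independently with probability $p$.

We construct families $\mathcal G^r\subseteq\mathcal G$ and sets $H_a^r\subseteq H_a$, $a\in\mathcal G^r$, with two properties:

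- $|H_a^r|\le\ell_r$;
- $H_a^r\cup W_1\cup\dots\cup W_r$ contains a member of the original family.

Start with $\mathcal G^0=\mathcal G$ and $H^0_a=H_a$. For $a\in\mathcal G^r$, let $H_a^{r+1}$ be a smallest set of the form $H_b^r\setminus W_{r+1}$, where $b\in\mathcal G^r$ and $H_b^r\subseteq H_a^r\cup W_{r+1}$. Then $H_a^{r+1}\subseteq H_a^r$. Discard $a$ if $|H_a^{r+1}|>\ell_r/2$, and let $\mathcal G^{r+1}$ consist of the remaining indices. Both properties are preserved.

We bound the expected number of discarded indices, given $W_1,\dots,W_r$. For each set $V$ that contains some $H_b^r$ with $b\in\mathcal G^r$, fix one such set and call it $H(V)$.

Put $F=H_a^{r+1}$ and $V=W_{r+1}\cup F$. Then $H(V)$ is defined, $H(V)\subseteq H_a^r\cup W_{r+1}$, and $H(V)\setminus W_{r+1}\subseteq F$. By the minimality of $F$, the last inclusion is an equality. Hence $F\subseteq H(V)$. Also $W_{r+1}=V\setminus F$, and
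$$
\Pr(W_{r+1}=V\setminus F)\le p^{-|F|}\Pr(W_{r+1}=V).
$$
At most $\kappa^{-|F|}|\mathcal G|$ indices $a$ satisfy $F\subseteq H_a$. So the expected number of indices discarded in this round is at most
$$
|\mathcal G|\sum_V\Pr(W_{r+1}=V)\sum_{F\subseteq H(V),\ |F|>\ell_r/2}(p\kappa)^{-|F|}
\le|\mathcal G|\,2^{\ell_r}16^{-\ell_r/2}=|\mathcal G|\,2^{-\ell_r}.
$$
By Markov's inequality, $\mathcal G^u$ is empty with probability at most $u\,2^{-\ell/2^u}$. If it is not empty, the two properties give a member $H_b$ with $|H_b\setminus W|\le\ell/2^u$. $\Box$
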